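\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Minimax Excess Risk for Lipschitz Weakly Convex Losses,\\ up to One Logarithm on Every Compact Convex Domain}
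\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a bounded Euclidean domain, convex Lipschitz losses can be learned from $n$ examples at the rate $n^{-1/2}$ in any dimension. For general Lipschitz losses the rate depends on the complexity of the domain. We determine where weakly convex losses lie between these two cases. For every compact convex domain in $\rbb^d$, and losses that are individually $G$-Lipschitz and $\rho$-weakly convex, we characterize the minimax expected excess risk by the metric entropy of the domain, up to a factor $O(\log n)$. On a ball of radius $R\le G/\rho$ the rate is, up to universal constants,
\[
GR/\sqrt n+\min\big\{\rho R^2,\sqrt{\rho GR^3d/n}\big\}.
\]
On ellipsoids of dimension $d\ge n$ with entropy exponent $p$, and with $G=\rho=1$, the rate is $n^{-1/2}$ for $p<3$ and $n^{-2/(p+1)}$ for $p>3$. Every empirical risk minimizer has the slower worst-case rate $n^{-1/p}$ as soon as $p>2$. Our learner relies on algorithmic stability below a critical scale and on a chaining of tangent planes above it. It does not run in polynomial time in general. We also treat smooth losses, population risks with quadratic growth on a ball, and stationarity measured by the Moreau envelope.
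\end{abstract}

\section{Introduction}

A function is $\rho$-weakly convex if adding $\frac{\rho}{2}\|\bw\|^2$ makes it convex. This class contains the smooth functions and the compositions of convex Lipschitz functions with smooth maps. It is a standard model for losses that are both nonconvex and nonsmooth, such as the loss of robust phase retrieval \cite{dd19}.

Two methods are commonly used to bound the population risk of a trained model. Consider $G$-Lipschitz losses on a ball of radius $R$ in $\rbb^d$. \emph{Uniform convergence} bounds the excess risk of empirical risk minimization (ERM) by $O(GR\sqrt{d/n})$, and takes no account of weak convexity. \emph{Algorithmic stability} applies once enough regularization is added to make the objective strongly convex. It gives $O(GR/\sqrt n+\rho R^2)$, which is free of $d$ but does not tend to zero.

Lei \cite{lei} developed a stability analysis for weakly convex problems, with performance measured by the gradient of the Moreau envelope. He noted that the stability-based risk bounds of \cite{rr21,rk21} need a small weak convexity parameter, and he asked for sharper bounds and for lower bounds. A basic question underlies both requests: \emph{how well can weakly convex losses be learned by any algorithm?} We answer it for the excess risk. Throughout, every individual loss is Lipschitz and weakly convex, and computation is unrestricted. Tables \ref{tab:ball} and \ref{tab:ell} summarize the rates.

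\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item We prove a generalization bound for nearly optimal models in which Dudley's entropy integral $\int\sqrt{H(s)}\,ds$ is replaced, in the leading term, by $\int\sqrt{sH(s)}\,ds$. It needs no smoothness (Theorem \ref{thm:gen}).
\item We combine this bound with the stability of proximal points, and prove a lower bound for all learners. The two match within $O(\log n)$ on every compact convex domain, for nonsmooth and for smooth losses (Theorem \ref{thm:main}).
\item We obtain the rates up to constants on balls, and on high-dimensional ellipsoids away from a critical entropy exponent. This exponent is $3$ for nonsmooth losses and $4$ for smooth ones. For nonsmooth losses, every ERM loses the rate $n^{-1/2}$ beyond the exponent $2$ (Corollaries \ref{cor:ball} and \ref{cor:ell}).
\item Under quadratic growth on a ball, in the parameter range of Theorem \ref{thm:growth}, we find the minimax fast rate, in which the dimension enters through a term of order $d^2/n^2$. We also derive bounds for the Moreau envelope. They are optimal up to logarithms on ellipsoids with entropy exponent at most one (Proposition \ref{prop:moreau}).
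\end{enumerate}

\section{Related Work}

\noindent\textbf{Algorithmic Stability}. Regularized ERM is stable for convex Lipschitz losses \cite{be02}, and attains the dimension-free rate $GR/\sqrt n$ \cite{ssss}. The stability of stochastic gradient descent (SGD) was studied in \cite{hrs}. For gradient descent on smooth losses with little negative curvature, risk bounds were given in \cite{rr21,rk21}. Lei \cite{lei} showed that empirical proximal points of weakly convex risks are stable. He deduced the rate $n^{-1/6}$ for the population Moreau envelope gradient of SGD with replacement. His approach has since been extended to heavy-tailed noise \cite{cwyl}. Our Lemma \ref{lem:stab} is the stability argument of \cite{be02,ssss,lei}.

\smallskip
\noindent\textbf{Uniform Convergence}. Uniform bounds are known for gradients \cite{mbm} and for Moreau envelope gradients \cite{dd22}. The two works closest to ours concern ERM with \emph{convex} losses on a ball. Feldman \cite{feldman} showed that it can need $\Omega(d/\epsilon)$ examples, using random caps placed on a packing of the sphere. Carmon, Livni and Yehudayoff \cite{cly} proved the upper bound $\tilde O(d/\epsilon+1/\epsilon^2)$. They linearize the loss at a population minimizer and use the nonnegativity of the remainder.

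We build on both ideas. On a ball, the single linearization of \cite{cly} can be adapted to give our upper bound for ERM up to logarithms. A weakly convex risk can have many separated near-minimizers, and on general domains we linearize near all of them, at every scale. For the lower bound we center Feldman's caps so that their mean vanishes. Weak convexity allows this, and the resulting problem is hard for every learner. We also use Ekeland's variational argument \cite{ekeland}, peeling \cite{bbm}, and the passage from global to local entropy in \cite{yb}.

\smallskip
\noindent\textbf{Optimization}. One-pass SGD reduces the Moreau envelope gradient at the rate $n^{-1/4}$ \cite{dd19}. Oracle lower bounds for stationarity are known for smooth \cite{acdfsw} and weakly convex \cite{lp} objectives. They restrict the algorithm to local queries. Our lower bounds allow it to see each sampled loss in full.

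\section{Problem Setup}

Let $\wcal\subset\rbb^d$ be compact and convex, with Euclidean diameter $D>0$. Fix $G>0$, $\rho\in[0,\infty)$ and $L\in(0,\infty]$ with $\rho\le L$.

\begin{definition}
A measurable loss $f:\rbb^d\times\zcal\to\rbb$ is \emph{admissible} if every $f(\cdot;z)$ is $G$-Lipschitz and $\rho$-weakly convex and, when $L<\infty$, has an $L$-Lipschitz gradient. We call $L=\infty$ the \emph{nonsmooth} case.
\end{definition}

The sample $S=(z_1,\ldots,z_n)$ is drawn independently from a distribution $P$ under which the losses are integrable. We write
\[
F(\bw)=\ebb_{z\sim P}f(\bw;z),\qquad F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i),\qquad \Delta(\bw)=F(\bw)-F(\bw^*),
\]
where $\bw^*$ is a minimizer of $F$ over $\wcal$. The \emph{minimax excess risk} is
\[
\mcal_n=\sup_{f\text{ admissible}}\ \inf_A\ \sup_P\ \ebb\big[\Delta(A(S))\big],
\]
where $A$ ranges over all randomized learners with values in $\wcal$. For a rule $A$ defined for all admissible losses, let $\rcal_n(A)=\sup_{f,P}\ebb[\Delta(A(S))]$. Clearly $\rcal_n(A)\ge\mcal_n$. An \emph{ERM rule} is any measurable rule that returns a minimizer of $F_S$ over $\wcal$.

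A set is \emph{$s$-separated} if its pairwise distances exceed $s$. Let $H(s)$ be the logarithm of the largest size of an $s$-separated subset of $\wcal$, so that $H(D)=0$. Put $s_k=2^{-k}D$ and
\begin{equation}\label{eq:phi}
a(s)=\min\{\rho s^2,Gs\},\quad b(s)=\min\{Ls^2,Gs\},\quad
\varphi_n(s)=\min\Big\{a(s),\sqrt{\frac{a(s)b(s)H(s)}{n}}\Big\}.
\end{equation}
Within distance $s$, a loss falls below a tangent plane by $O(a(s))$ and rises above it by $O(b(s))$. We will often use
\begin{equation}\label{eq:double}
a(s)\le b(s)\le Gs,\qquad 2a(s)\le a(2s)\le4a(s),\qquad 2b(s)\le b(2s)\le 4b(s).
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise. We write $B(\bv,r)$ for the closed ball with center $\bv$ and radius $r$.

\begin{table}[htbp]\centering
\begin{tabular}{|l|l|}\hline
Method & Excess risk\\\hline
Uniform convergence & $O(GR\sqrt{d/n})$\\
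Stability of regularized ERM & $O(GR/\sqrt n+\rho R^2)$\\\hline
Best possible learner (Cor.~\ref{cor:ball}) & $\Theta\big(GR/\sqrt n+\min\{\rho R^2,\sqrt{\rho GR^3d/n}\}\big)$\\
Any ERM rule (Cor.~\ref{cor:ball}) & $\Theta\big(\mcal_n+GR\min\{1,d/n\}\big)$\\\hline
\end{tabular}
\caption{Nonsmooth losses on a ball of radius $R$, with $0<\rho R\le G$.\label{tab:ball}}
\end{table}

\begin{table}[htbp]\centering
\begin{tabular}{|l|c|c|}\hline
Losses and learner & Rate $n^{-1/2}$ & Rate beyond the critical exponent\\\hline
Nonsmooth, any ERM rule & $p\le2$ & $n^{-1/p}$ for $p>2$\\
Nonsmooth, best learner & $p<3$ & $n^{-2/(p+1)}$ for $p>3$\\
Smooth ($L=1$), best learner & $p<4$ & $n^{-2/p}$ for $p>4$\\\hline
\end{tabular}
\caption{Ellipsoids with entropy exponent $p$, for $G=\rho=1$ and $d\ge n$ (Corollary \ref{cor:ell}). Each entry is tight up to a constant depending on $p$.\label{tab:ell}}
\end{table}

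\section{Generalization and Minimax Rates}

\subsection{Connecting Weak Convexity and Generalization}

The excess risk depends on the generalization gap only through the centered quantity
\[
\Gamma_S(\bw)=\big(F(\bw)-F_S(\bw)\big)-\big(F(\bw^*)-F_S(\bw^*)\big).
\]
Our first theorem bounds it uniformly, allowing a larger error at models of large excess risk. The proof is in Appendix \ref{app:gen}.

\begin{theorem}[Generalization via Chaining of Tangent Planes]\label{thm:gen}
Let $f$ be admissible, let $K\ge0$ be an integer, and put
\[
\Lambda_K=\frac{GD}{\sqrt n}+\sum_{k=1}^K\sqrt{\frac{a(s_k)b(s_k)H(s_k)}{n}}+\bigg(\sum_{k=1}^K\sqrt{\frac{b(s_k)H(s_k)}{n}}\bigg)^2 .
\]
Let $T\subset\wcal$ be closed, nonempty and independent of $S$. Put $\tau=0$ if $\log|T|\le H(s_K)$, and $\tau=b(s_K)$ otherwise. Then
\begin{equation}\label{eq:gen}
\ebb\sup_{\bw\in T}\Big(|\Gamma_S(\bw)|-\tfrac12\Delta(\bw)\Big)\lesssim\Lambda_K+\tau .
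\end{equation}
Moreover, any minimizer $\hat\bw$ of $F_S$ over $T$ satisfies
\begin{equation}\label{eq:oracle}
\ebb[\Delta(\hat\bw)]\lesssim\min_{\bw\in T}\Delta(\bw)+\Lambda_K+\tau.
\end{equation}
\end{theorem}

\begin{remark}
In ordinary chaining, a link of length $s$ has variance up to $G^2s^2$. We link tangent planes instead of function values. Near a minimizer, the difference between the loss and a suitable tangent plane is almost nonnegative and has mean $O(\rho s^2)$. It can be as large as $Gs$, but only rarely, so its variance is $O(\rho Gs^3)$. This third power produces the critical exponent $3$.
\end{remark}

\subsection{Minimax Bounds}

The term $\tau$ pays for the scales below $s_K$. The following learner avoids it, because it handles those scales by convex optimization.

\begin{definition}[Proximal Selection]\label{def:alg}
Let
\[
\ecal_n=\frac{GD}{\sqrt n}+\sum_{k\ge1}\varphi_n(s_k),
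\]
and let $K\ge0$ be the least integer with $a(s_{K+1})\le\ecal_n$. Let $\ncal$ be a maximal $s_K$-separated subset of $\wcal$. For $n\ge2$, split $S$ into a part $S_1$ of size $m=\lfloor n/2\rfloor$ and the remainder $S_2$. For each $\bu\in\ncal$ compute
\begin{equation}\label{eq:prox}
\bw_\bu=\arg\min_{\bw\in\wcal}\Big\{F_{S_1}(\bw)+\frac{\rho+\lambda}{2}\|\bw-\bu\|^2\Big\},\qquad\lambda=\frac{G}{s_K\sqrt m}.
\end{equation}
Return a point $\bw_\bu$ with the least value of $F_{S_2}$. For $n=1$, return any point of $\wcal$.
\end{definition}

Each problem \eqref{eq:prox} is strongly convex, but there can be exponentially many of them. The next theorem is our main result. The upper bound is proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}.

\begin{theorem}[Minimax Excess Risk]\label{thm:main}
Let $A$ be proximal selection. For every compact convex $\wcal$, all $G,\rho,L$ as above and all $n\ge1$,
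\[
\frac{GD}{\sqrt n}+\sup_{k\ge1}\varphi_n(s_k)\ \lesssim\ \mcal_n\ \le\ \rcal_n(A)\ \lesssim\ \frac{GD}{\sqrt n}+\sum_{k\ge1}\varphi_n(s_k).
\]
The two outer expressions differ by a factor $O(\log(2n))$.
\end{theorem}

ERM pays an additional price, which is governed by $b$ instead of $a$.

\begin{theorem}[Lower Bound for ERM]\label{thm:erm}
If $\rho>0$, then every ERM rule $A$ satisfies
\[
\rcal_n(A)\gtrsim\mcal_n+\sup_{k\ge1}\,b(s_k)\min\{1,H(s_k)/n\}.
\]
\end{theorem}

\begin{remark}
The excess risk of ERM is at most $2\sup_\wcal|F-F_S|$. Theorem \ref{thm:erm} therefore also limits every bound obtained from uniform convergence of function values over $\wcal$.
\end{remark}

\section{Applications}

The results of this section are proved in Appendix \ref{app:appl}.

\smallskip
\noindent\textbf{Euclidean Balls}. On a ball the largest scales dominate, and the logarithm disappears.

\begin{corollary}[Balls]\label{cor:ball}
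Let $\wcal=B(0,R)\subset\rbb^d$. Then
\[
\mcal_n\asymp\frac{GR}{\sqrt n}+\min\Big\{a(R),\sqrt{\frac{a(R)b(R)d}{n}}\Big\}.
\]
If $\rho>0$, every ERM rule $A$ has $\rcal_n(A)\asymp\mcal_n+b(R)\min\{1,d/n\}$. The upper bound on $\rcal_n(A)$ also holds for $\rho=0$.
\end{corollary}

\begin{remark}
Take nonsmooth losses with $\rho R\le G$. The convex rate $GR/\sqrt n$ is attainable exactly when
\[
\rho R/G\lesssim\max\{n^{-1/2},1/d\}.
\]
For example, let $G=R=1$, $d=n^{1/3}$ and $\rho=n^{-1/3}$. Both classical bounds in Table \ref{tab:ball} give $n^{-1/3}$, while the true rate is $n^{-1/2}$. In the other direction, no learner avoids the error $\rho R^2$ once $d\ge n\rho R/G$. Hence a dimension-free excess risk bound that holds for all admissible losses can be small only if $\rho$ is small. For $\rho=0$, the corollary gives the ERM bound of \cite{cly} in expectation without a logarithmic factor.
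\end{remark}

\noindent\textbf{Ellipsoids}. For $p>0$ let
\[
\wcal_p=\Big\{\bw\in\rbb^d:\sum_{j=1}^dj^{2/p}w_j^2\le1\Big\}.
\]
These are finite-dimensional sections of Sobolev ellipsoids. Their entropy satisfies $H(s)\le C_ps^{-p}$, uniformly in $d$ \cite{kt}.

\begin{corollary}[Critical Exponents]\label{cor:ell}
Let $\wcal=\wcal_p$, $d\ge n$ and $G=\rho=1$. The following statements hold with constants depending only on $p$.
\begin{enumerate}[label=(\alph*)]
\item If $L=\infty$ and $p\ne3$, then $\mcal_n\asymp n^{-\min\{1/2,\,2/(p+1)\}}$.
\item If $L=1$ and $p\ne4$, then $\mcal_n\asymp n^{-\min\{1/2,\,2/p\}}$.
\item If $L=\infty$, then every ERM rule $A$ has $\rcal_n(A)\asymp n^{-\min\{1/2,\,1/p\}}$.
\end{enumerate}
\end{corollary}

For $2<p<3$, therefore, a nonconvex and nonsmooth risk can be minimized globally at the parametric rate, although no ERM rule attains that rate.

\smallskip
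\noindent\textbf{Quadratic Growth}. We next restrict the supremum over $P$ to distributions with
\begin{equation}\label{eq:qg}
\Delta(\bw)\ge\mu\|\bw-\bw^*\|^2\qquad\text{for all }\bw\in\wcal,
\end{equation}
and denote the resulting minimax risk by $\mcal_n^\mu$. No growth condition is placed on $F_S$.

\begin{theorem}[Fast Rates]\label{thm:growth}
There is a universal $c_1>0$ with the following property. Let $\wcal=B(0,R)$, $L=\infty$, $0<\mu\le c_1\min\{\rho,G/R\}$ and $n\ge dG^2/(\mu R)^2$. Then
\[
\mcal_n^\mu\asymp\frac{G^2}{\mu n}\min\Big\{d,\ 1+\frac{\rho^2d^2}{\mu^2n}\Big\},
\]
and every ERM rule attains this rate.
\end{theorem}

Thus the rate $G^2/(\mu n)$ of strongly convex learning is recovered once $n\gtrsim(\rho d/\mu)^2$.

\smallskip
\noindent\textbf{Moreau Envelopes}. Finally we return to the performance measure of \cite{dd19,lei}. For $\rho>0$ define
\[
F_{1/(2\rho)}(\bw)=\min_{\bv\in\wcal}\big\{F(\bv)+\rho\|\bv-\bw\|^2\big\}.
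\]
Its gradient is $2\rho(\bw-\bar\bw)$, where $\bar\bw$ is the minimizing $\bv$.

\begin{proposition}[Stationarity]\label{prop:moreau}
Let $\rho>0$ and $L=\infty$.
\begin{enumerate}[label=(\alph*)]
\item There is a learner that uses $2n$ examples and returns $\bw$ with
\[
\ebb\|\nabla F_{1/(2\rho)}(\bw)\|\lesssim(\rho G^2\ecal_n/n)^{1/4}.
\]
\item Let $J=\lceil\log_2(2+\rho D\sqrt n/G)\rceil$. There is a learner that uses $n$ examples and, with probability at least $0.9$, returns $\bw$ with
\[
\|\nabla F_{1/(2\rho)}(\bw)\|\lesssim J^{5/2}\Big(\frac{G}{\sqrt n}+\sup_{0<s\le D}\frac{\varphi_n(s)}{s}\Big).
\]
\item If $\wcal=\wcal_p$ with $p\le1$ and $G=\rho=1$, the bound in (b) is $O_p(n^{-1/2}\log^{5/2}(2n))$. On this domain, no learner guarantees a gradient norm below $n^{-1/2}/16$ with probability $0.9$.
\end{enumerate}
\end{proposition}

\begin{remark}
On $\wcal_p$ with $p<3$, Part (a) gives $n^{-3/8}$. The rates in \cite{dd19} and \cite{lei} are $n^{-1/4}$ and $n^{-1/6}$, but those results need no entropy condition and concern efficient algorithms. We claim optimality of Proposition \ref{prop:moreau} only in case (c).
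\end{remark}

\section{Conclusions}

We determined the minimax excess risk of Lipschitz weakly convex learning on every compact convex domain, up to one logarithm. Stability and uniform convergence serve at different scales, and a learner that uses both can beat every ERM rule by a power of $n$. We leave open the removal of the logarithm on general domains, which includes the critical exponents of Corollary \ref{cor:ell}. We also have not determined the minimax rate for stationarity on a general domain.

\appendix

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

\noindent\textbf{Intuition}. We cover the sublevel set $\Omega_\epsilon=\{\bw\in\wcal:\Delta(\bw)\le\epsilon\}$ at every scale. Near each center we find a point at which $F$ is almost stationary, and we linearize the loss there. The difference of two such linearizations is affine in $\bw$. Its supremum over a cell therefore has a dimension-free expectation, and the entropy multiplies only its small variance.

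\smallskip
For a function $h$ on $\zcal$ write $\nu h=\ebb_zh(z)-\frac1n\sum_ih(z_i)$. For a random variable $Y$ write $\|Y\|_{L^q}=(\ebb|Y|^q)^{1/q}$. We use two published results.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Subgradients of an expectation} \cite{bertsekas,rw}. Let $h(\cdot;z)$ be finite and convex on $\rbb^d$, and let $h(\bw;\cdot)$ be integrable for every $\bw$. Then each subgradient of $\ebb_zh(\cdot;z)$ at $\by$ equals $\ebb_zg(z)$ for a measurable $g$ with $g(z)\in\partial h(\by;z)$ almost surely.
\item \emph{Talagrand's inequality} \cite{bousquet}. Let $Y=\sup_h|\nu h|$ over a countable class with $|h|\le B$ and $\ebb h^2\le\sigma^2$. With probability at least $1-e^{-x}$ we have $Y\lesssim\ebb Y+\sigma\sqrt{x/n}+Bx/n$. Integrating this tail gives
\[
\|Y\|_{L^q}\lesssim\ebb Y+\sigma\sqrt{q/n}+Bq/n\qquad(q\ge1).
\]
\end{enumerate}
Our classes are continuously indexed by subsets of $\rbb^d$, so they may be replaced by countable subclasses.

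\begin{lemma}[Tangent Planes]\label{lem:tangent}
Let $\epsilon,t>0$ and $\bu\in\Omega_\epsilon$. There is a function $\ell(\bw;z)$, affine in $\bw$ with slope of norm at most $G$, such that every $\bw\in\Omega_\epsilon\cap B(\bu,t)$ satisfies
\[
|f(\bw;z)-\ell(\bw;z)|\le4b(t)\ \text{ a.s.},\qquad
\ebb_z\big(f(\bw;z)-\ell(\bw;z)\big)^2\le32\,b(t)\big(a(t)+\epsilon\big).
\]
\end{lemma}

\begin{proof}
Let $\by$ minimize $F(\bw)+\frac\epsilon t\|\bw-\bu\|$ over $\wcal$. Comparing with $\bw=\bu$ gives $\|\by-\bu\|\le t$. By the triangle inequality,
\[
F(\bw)\ge F(\by)-\tfrac\epsilon t\|\bw-\by\|\qquad(\bw\in\wcal).
\]
Hence $\by$ minimizes the convex function $F(\bw)+\frac\rho2\|\bw-\by\|^2+\frac\epsilon t\|\bw-\by\|$ over $\wcal$. By the optimality condition, $F+\frac\rho2\|\cdot-\by\|^2$ has a subgradient $\xi$ at $\by$ with
\begin{equation}\label{eq:foc}
\langle\xi,\bw-\by\rangle\ge-\tfrac\epsilon t\|\bw-\by\|\qquad(\bw\in\wcal).
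\end{equation}
By (F1) we can write $\xi=\ebb_zg(z)$, where almost surely
\begin{equation}\label{eq:subgrad}
f(\bw;z)\ge f(\by;z)+\langle g(z),\bw-\by\rangle-\tfrac\rho2\|\bw-\by\|^2\qquad(\bw\in\rbb^d).
\end{equation}
Letting $\bw\to\by$ shows that $\|g(z)\|\le G$, and that $g(z)=\nabla f(\by;z)$ when $L<\infty$.

Put $\ell(\bw;z)=f(\by;z)+\langle g(z),\bw-\by\rangle$. Fix $\bw\in\Omega_\epsilon\cap B(\bu,t)$ and let $X=f(\bw;z)-\ell(\bw;z)$. Since $\|\bw-\by\|\le2t$,
\[
|X|\le\min\{4Gt,2Lt^2\}\le4b(t).
\]
Together with \eqref{eq:subgrad}, this gives $X\ge-\min\{4Gt,2\rho t^2\}\ge-4a(t)$. By \eqref{eq:foc} and $F(\by)\ge F(\bw^*)$,
\[
\ebb X=F(\bw)-F(\by)-\langle\xi,\bw-\by\rangle\le3\epsilon .
\]
Therefore $\ebb|X|\le3\epsilon+8a(t)$. The lemma follows from $\ebb X^2\le4b(t)\ebb|X|$.
\end{proof}

\begin{lemma}[Affine Families]\label{lem:affine}
Consider at most $e^x$ pairs $(V_i,h_i)$, where $x\ge0$. Suppose that $V_i\subset\rbb^d$ has diameter at most $2t$, and that $h_i(\bw;z)$ is affine in $\bw$ with slope of norm at most $2G$. Suppose also that $|h_i|\le B$ and $\ebb_zh_i^2\le\sigma^2$ on $V_i$. Then
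\[
\Big\|\max_i\sup_{\bw\in V_i}|\nu h_i(\bw;\cdot)|\Big\|_{L^8}\lesssim\frac{B+Gt}{\sqrt n}+\sigma\sqrt{\frac xn}+\frac{Bx}{n}.
\]
\end{lemma}

\begin{proof}
We may assume $\sigma\le B$. Let $Y_i$ be the supremum over $V_i$, let $g_i(z)$ be the slope of $h_i$, and fix $\bv\in V_i$. By computing second moments,
\[
\ebb Y_i\le\ebb|\nu h_i(\bv;\cdot)|+2t\,\ebb\|\nu g_i\|\le(B+4Gt)/\sqrt n.
\]
For $q=8+x$ we have $\|\max_iY_i\|_{L^8}\le e^{x/q}\max_i\|Y_i\|_{L^q}$. Now apply (F2).
\end{proof}

Let $Z(\epsilon)=\sup_{\bw\in T\cap\Omega_\epsilon}|\Gamma_S(\bw)|$, with $Z(\epsilon)=0$ if the intersection is empty.

\begin{lemma}[Chaining]\label{lem:chain}
Let $\Omega_\epsilon$ have diameter at most $\delta>0$, and put $t_k=2^{-k}\delta$. Let $0=h_0\le h_1\le\cdots$ be such that every $t_k$-separated subset of $\Omega_\epsilon$ has at most $e^{h_k}$ points. Then for every $K\ge0$,
\[
\|Z(\epsilon)\|_{L^8}\lesssim\frac{G\delta}{\sqrt n}+\sum_{k=1}^K\bigg(\sqrt{\frac{b(t_k)(a(t_k)+\epsilon)h_k}{n}}+\frac{b(t_k)h_k}{n}\bigg)+\tau',
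\]
where $\tau'=0$ if $\log|T|\le h_K$, and $\tau'=b(t_K)$ otherwise.
\end{lemma}

\begin{proof}
For $0\le k\le K$ choose a maximal $t_k$-separated set $\ncal_k\subset\Omega_\epsilon$, with $\ncal_0=\{\bw^*\}$. For $\bw\in\Omega_\epsilon$ choose $\pi_k\bw\in\ncal_k$ within distance $t_k$. Let $\ell_{k,\bu}$ be the function given by Lemma \ref{lem:tangent} for $\bu\in\ncal_k$ and $t=t_k$. Omitting $z$, we have
\begin{align*}
f(\bw)-f(\bw^*)={}&\big[\ell_{0,\bw^*}(\bw)-f(\bw^*)\big]+\sum_{k=1}^K\big[\ell_{k,\pi_k\bw}(\bw)-\ell_{k-1,\pi_{k-1}\bw}(\bw)\big]\\
&+\big[f(\bw)-\ell_{K,\pi_K\bw}(\bw)\big].
\end{align*}
Applying $\nu$ to the left side gives $\Gamma_S(\bw)$. We bound the contribution of each bracket in $L^8$.

The first bracket is affine in $\bw$, and is at most $5G\delta$ in absolute value on $\Omega_\epsilon$. By Lemma \ref{lem:affine} with $x=0$, it contributes $O(G\delta/\sqrt n)$.

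For the $k$-th term of the sum, partition $\Omega_\epsilon$ according to the value of $(\pi_k\bw,\pi_{k-1}\bw)$. There are at most $e^{2h_k}$ cells, each of diameter at most $2t_k$. On each cell the term is affine, and it is the difference of two remainders from Lemma \ref{lem:tangent}. By \eqref{eq:double}, Lemma \ref{lem:affine} applies with $B=20b(t_k)$ and $\sigma^2\lesssim b(t_k)(a(t_k)+\epsilon)$. The contribution is at most a constant times
\begin{equation}\label{eq:link}
\frac{Gt_k}{\sqrt n}+\sqrt{\frac{b(t_k)(a(t_k)+\epsilon)h_k}{n}}+\frac{b(t_k)h_k}{n}.
\end{equation}

The last bracket always contributes at most $8b(t_K)$. If $\log|T|\le h_K$, we instead apply Lemma \ref{lem:affine} to the singletons of $T\cap\Omega_\epsilon$, on each of which the bracket is constant in $\bw$. This gives \eqref{eq:link} with $k=K$.

Adding these bounds and using $\sum_kt_k\le2\delta$ proves the lemma.
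\end{proof}

\begin{lemma}[Peeling]\label{lem:peel}
Let $\epsilon_0>0$, and suppose that $\|Z(\epsilon)\|_{L^8}\lesssim\epsilon^{3/4}\epsilon_0^{1/4}$ for all $\epsilon\ge\epsilon_0$. Put $\Xi=\sup_T(|\Gamma_S|-\Delta/2)$. Then $\ebb\,\Xi\lesssim\epsilon_0$. Moreover, any minimizer $\hat\bw$ of $F_S$ over $T$ satisfies $\ebb\Delta(\hat\bw)\lesssim\min_T\Delta+\epsilon_0$.
\end{lemma}

\begin{proof}
Split $T$ into the set where $\Delta\le\epsilon_0$ and the shells where $2^{j-1}\epsilon_0<\Delta\le2^j\epsilon_0$. This gives
\[
\Xi\le Z(\epsilon_0)+\sum_{j\ge1}\big(Z(2^j\epsilon_0)-2^{j-2}\epsilon_0\big)_+ .
\]
For $x\ge0$ and $y>0$ we have $(x-y)_+\le x^8/y^7$. So the $j$-th summand has expectation $O(2^{-j}\epsilon_0)$, which proves the first claim.

For any $\bw\in T$, the inequality $F_S(\hat\bw)\le F_S(\bw)$ gives
\[
\Delta(\hat\bw)-\Delta(\bw)\le\Gamma_S(\hat\bw)-\Gamma_S(\bw)\le2\Xi+\tfrac12\Delta(\hat\bw)+\tfrac12\Delta(\bw).
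\]
Hence $\Delta(\hat\bw)\le3\Delta(\bw)+4\Xi$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Put $\epsilon_0=\Lambda_K+\tau$, and apply Lemma \ref{lem:chain} with $\delta=D$ and $h_k=H(s_k)$. By the definition of $\Lambda_K$,
\[
\sum_{k=1}^K\sqrt{b(s_k)h_k/n}\le\sqrt{\epsilon_0},\qquad\text{and hence}\qquad\sum_{k=1}^Kb(s_k)h_k/n\le\epsilon_0.
\]
Therefore $\|Z(\epsilon)\|_{L^8}\lesssim\epsilon_0+\sqrt{\epsilon\epsilon_0}$. Lemma \ref{lem:peel} now gives \eqref{eq:gen} and \eqref{eq:oracle}.
\end{proof}

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}

\begin{lemma}[Stability of Proximal Points]\label{lem:stab}
Let $\bu\in\ncal$ satisfy $\|\bu-\bw^*\|\le s_K$. Then the point \eqref{eq:prox} satisfies
\[
\ebb\Delta(\bw_\bu)\le a(s_K)+3Gs_K/\sqrt m.
\]
\end{lemma}

\begin{proof}
The objective $\Phi$ in \eqref{eq:prox} is $\lambda$-strongly convex. Replace one example of $S_1$, and let $\Phi'$ and $\bw_\bu'$ be the new objective and its minimizer. Then
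\[
\lambda\|\bw_\bu-\bw_\bu'\|^2\le\Phi(\bw_\bu')-\Phi(\bw_\bu)+\Phi'(\bw_\bu)-\Phi'(\bw_\bu')\le\frac{2G}{m}\|\bw_\bu-\bw_\bu'\|.
\]
So the replacement changes any loss value by at most $2G^2/(\lambda m)$. Exchanging each training example with an independent copy gives
\[
\ebb[F(\bw_\bu)-F_{S_1}(\bw_\bu)]\le2G^2/(\lambda m).
\]
By the optimality of $\bw_\bu$, every fixed $\bv\in\wcal$ therefore satisfies
\[
\ebb F(\bw_\bu)\le F(\bv)+\frac{\rho+\lambda}{2}\|\bv-\bu\|^2+\frac{2Gs_K}{\sqrt m}.
\]
The choice $\bv=\bw^*$ bounds the expected excess risk by $\rho s_K^2+3Gs_K/\sqrt m$. The choice $\bv=\bu$ bounds it by $Gs_K+2Gs_K/\sqrt m$.
\end{proof}

\begin{proof}[Proof of the upper bound]
For $n=1$ the excess risk is at most $GD$. Let $n\ge2$. The set $\ncal$ is maximal, so it contains a point $\bu$ within $s_K$ of $\bw^*$. By the choice of $K$ and \eqref{eq:double}, we have $a(s_K)\le4\ecal_n$. Lemma \ref{lem:stab} then gives $\ebb\Delta(\bw_\bu)\lesssim\ecal_n$.

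For $1\le k\le K$ we have $a(s_k)>\ecal_n\ge\varphi_n(s_k)$. So the second term in the definition of $\varphi_n(s_k)$ is the smaller one, and
\[
\sqrt{\frac{a(s_k)b(s_k)H(s_k)}{n}}=\varphi_n(s_k),\qquad
\sqrt{\frac{b(s_k)H(s_k)}{n}}\le\frac{\varphi_n(s_k)}{\sqrt{\ecal_n}}.
\]
It follows that $\Lambda_K\le2\ecal_n$. Replacing $n$ by $|S_2|\ge n/2$ at most doubles $\Lambda_K$.

Condition on $S_1$. The set $T=\{\bw_\bu:\bu\in\ncal\}$ is then fixed, and $\log|T|\le H(s_K)$. Applying \eqref{eq:oracle} to $S_2$ and averaging over $S_1$ gives $\rcal_n(A)\lesssim\ecal_n$.

Finally, $\varphi_n(s_k)\le2^{-k}GD$. The terms with $k>\log_2n$ thus sum to at most $2GD/n$. At most $\log_2n$ terms remain, which proves the last sentence of the theorem.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\noindent\textbf{Intuition}. We place convex caps of height about $b(s)$ on separated points near a sphere. Each example switches on each cap with a small probability $\theta$. We subtract the mean, which makes the population risk flat. This costs negative curvature about $\theta b(s)/s^2$, so we can afford $\theta\asymp a(s)/b(s)$. We then make one cap slightly rarer than the others, and the learner has to find it.

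\begin{lemma}[Testing]\label{lem:test}
Let $m\ge2$, and let $P_0,\ldots,P_m$ satisfy $n\chi^2(P_j\|P_0)\le\frac12\log m$ for $1\le j\le m$. Let $E_1,\ldots,E_m$ be disjoint measurable sets. For every learner $A$ there is a $j$ such that $A(S)\notin E_j$ with probability at least $1/7$ when $S\sim P_j^n$.
\end{lemma}

\begin{proof}
The likelihood ratio of $P_j^n$ to $P_0^n$ has second moment $(1+\chi^2(P_j\|P_0))^n\le\sqrt m$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1m\sum_j\Pr\nolimits_j\{A(S)\in E_j\}\le\frac{m^{1/4}}{m}\sum_j\sqrt{\Pr\nolimits_0\{A(S)\in E_j\}}\le m^{-1/4}\le\frac67.\qedhere
\]
\end{proof}

Let $P_\pm$ be the laws on $\{-1,1\}$ with means $\pm\gamma_0$, where $\gamma_0=1/(2\sqrt n)$. Their $\chi^2$-divergence from the uniform law is $\gamma_0^2$, so Lemma \ref{lem:test} applies to them with $m=2$.

Take $f(\bw;z)=Gz\langle\bw,\mathbf e\rangle$, where $\mathbf e$ is a unit vector along a diameter of $\wcal$. At every $\bw\in\wcal$ the excess risks under $P_+$ and $P_-$ sum to $GD\gamma_0$. The two sets on which they are below $GD\gamma_0/2$ are therefore disjoint. This gives the classical bound
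\begin{equation}\label{eq:linear}
\mcal_n\gtrsim GD/\sqrt n .
\end{equation}

We now construct the caps. Let $m\ge2$, and let $\bv_1,\ldots,\bv_m$ be $s$-separated points such that, for some $r\ge0$,
\begin{equation}\label{eq:shell}
\|\bv_j\|\le2s,\qquad r^2\le\|\bv_j\|^2\le r^2+\sigma,\qquad\text{where }\sigma=s^2/100.
\end{equation}
Define
\[
\Psi(\bw)=\frac{\|\bw\|^2-r^2}{\sigma},\qquad
u_j(\bw)=1+\frac{2\langle\bw-\bv_j,\bv_j\rangle}{\sigma},\qquad
\psi_j=(u_j)_+^2\,\mathbf 1\{\Psi<4\}.
\]
Expanding $\|\bw\|^2$ around $\bv_j$ gives
\begin{equation}\label{eq:uj}
u_j(\bw)\le1+\Psi(\bw)-\|\bw-\bv_j\|^2/\sigma .
\end{equation}
So wherever $\psi_j>0$ we have $u_j<5$ and $\|\bw-\bv_j\|^2<5\sigma$. In particular, $0\le\psi_j\le25$, and the functions $\psi_j$ are supported in the disjoint balls $B(\bv_j,s/4)$. Clearly $\psi_j(\bv_j)=1$. Some $\bv_i$ has norm above $s/2$, so $r>s/4$, and hence $\psi_j(0)=0$ for every $j$.

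\begin{lemma}[Centered Caps]\label{lem:caps}
There is a universal $c_0\in(0,10^{-3}]$ with the following property. Put $\beta=c_0b(s)$. For every $\kappa\in[0,a(s)/b(s)]$ there is an admissible loss on $\rbb^d\times\{0,1\}^m$ such that
\begin{equation}\label{eq:caps}
f(\bw;z)\ge\beta\sum_{j=1}^m(z_j-\kappa)\psi_j(\bw)\qquad\text{for all }\bw,z,
\end{equation}
with equality when $\bw\in\{0,\bv_1,\ldots,\bv_m\}$.
\end{lemma}

\begin{proof}
Let $I(\bw;z)=\sum_j(z_j-\kappa)\psi_j(\bw)$. We join $I$ to a convex radial function before reaching the region where the caps would overlap.

Let $h(\bw)=\|\bw\|^2$ for $\|\bw\|\le3s$, and $h(\bw)=6s\|\bw\|-9s^2$ otherwise. Put
\[
Q(\bw)=30\big((h(\bw)-r^2)/\sigma-2\big).
\]
The set $\{\Psi<4\}$ lies inside $B(0,3s)$, and $Q=30(\Psi-2)$ on it. Outside this set $Q\ge60$.

Let $j_0(x)=|x|$ for $|x|\ge1$, and $j_0(x)=(1+x^2)/2$ otherwise. Define the smoothed maximum
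\[
M(x,y)=\tfrac12\big(x+y+j_0(x-y)\big).
\]
It is convex and nondecreasing in each argument, and its gradient is bounded and Lipschitz. It satisfies $M(x+c,y+c)=M(x,y)+c$. Moreover $M(x,y)\ge\max\{x,y\}$, with equality when $|x-y|\ge1$. Set
\[
g=M(I,Q)\ \text{ on }\{\Psi<4\},\qquad g=Q\ \text{ on }\{\Psi>3\}.
\]
On the overlap we have $Q>30$ and $I\le25$, so the two definitions agree. We have $g\ge I$ everywhere. Where $\Psi\le1$ we have $Q\le-30$ and $I\ge-25$, so $g=I$. This region contains $0$ and all the $\bv_j$. Hence $f=\beta g$ satisfies \eqref{eq:caps} and the claimed equalities.

It remains to check admissibility. Near any point of $\{\Psi<4\}$, the function $I$ coincides with a single term $(z_j-\kappa)(u_j)_+^2$, where $u_j<5$ and $\|\nabla u_j\|\le400/s$. So $I$ and $Q$ locally have gradients of norm $O(1/s)$, and these gradients are $O(1/s^2)$-Lipschitz. By the chain rule the same holds for $g$.

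The only concave part of $I$ is $-\kappa(u_j)_+^2$. Hence $I+q$ is locally convex on $\{\Psi<4\}$, where $q(\bw)=C\kappa\|\bw\|^2/s^2$ and $C$ is universal. It follows that $g+q=M(I+q,Q+q)$ is locally convex there. On $\{\Psi>3\}$ it equals the convex function $Q+q$.

These local properties hold around every point with the same constants, so they hold on $\rbb^d$. Finally,
\[
b(s)/s\le G,\qquad b(s)/s^2\le L,\qquad \kappa b(s)/s^2\le\rho.
\]
Thus $f$ is admissible when $c_0$ is small enough.
\end{proof}

\begin{lemma}[One Scale]\label{lem:one}
Let $\rho>0$, and suppose that $\wcal$ contains $0$ and the points $\bv_1,\ldots,\bv_m$ above. Write $a=a(s)$ and $b=b(s)$. Then
\[
\mcal_n\gtrsim\min\big\{a,\sqrt{ab\log(m)/n}\big\},
\]
and every ERM rule $A$ satisfies $\rcal_n(A)\gtrsim b\min\{1,\log(m)/n\}$.
\end{lemma}

\begin{proof}
\emph{All learners.} Use Lemma \ref{lem:caps} with
\[
\kappa=\theta=\frac{a}{2b}\le\frac12,\qquad\text{and put}\qquad\gamma=\min\Big\{1,\sqrt{\frac{\log m}{4n\theta}}\Big\}.
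\]
Under $P_0$, let the coordinates of $z$ be independent Bernoulli variables with mean $\theta$. Obtain $P_j$ by changing the mean of $z_j$ to $(1-\gamma)\theta$. Then
\[
n\chi^2(P_j\|P_0)=n\gamma^2\theta/(1-\theta)\le\tfrac12\log m.
\]
Under $P_j$, inequality \eqref{eq:caps} gives $F\ge-\beta\gamma\theta\psi_j$ and $F(\bv_j)=-\beta\gamma\theta$. So every point of $\wcal$ outside $B(\bv_j,s/4)$ has excess risk at least
\begin{equation}\label{eq:gap}
\beta\gamma\theta=c_0\min\big\{a/2,\sqrt{ab\log(m)/(8n)}\big\}.
\end{equation}
Lemma \ref{lem:test}, applied to these disjoint balls, proves the first claim.

\emph{ERM.} Now let the coordinates of $z$ be independent with mean $\theta=\min\{1/2,\log(m)/(4n)\}$. Use Lemma \ref{lem:caps} with $\kappa=\min\{\theta/2,a/b\}>0$. A given coordinate is zero in all $n$ examples with probability
\[
(1-\theta)^n\ge e^{-2\theta n}\ge m^{-1/2}.
\]
So some coordinate $j$ has this property with probability at least $1-e^{-\sqrt m}\ge1/2$.

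On that event, every empirical minimizer $\hat\bw$ has $F_S(\hat\bw)\le F_S(\bv_j)=-\beta\kappa$. By \eqref{eq:caps} we also have $F_S\ge-\beta\kappa\sum_i\psi_i$. Hence $\sum_i\psi_i(\hat\bw)\ge1$, and \eqref{eq:caps} gives
\[
F(\hat\bw)\ge\beta(\theta-\kappa)\ge\beta\theta/2.
\]
Since $F(0)=0$, the second claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main} and of Theorem \ref{thm:erm}]
If $\rho=0$, then $\varphi_n=0$ and \eqref{eq:linear} suffices. Let $\rho>0$ and fix $k\ge1$.

Let $h_j$ be the logarithm of the largest size of an $s_j$-separated subset of $\wcal\cap B(\bu,2s_j)$, maximized over $\bu\in\wcal$. The balls of radius $s_{j-1}=2s_j$ around a maximal $s_{j-1}$-separated set cover $\wcal$. Hence $H(s_j)\le H(s_{j-1})+h_j$, and so $H(s_k)\le\sum_{j=1}^kh_j$.

Let $\omega$ be either of the functions $ab$ and $b$. By \eqref{eq:double} we have $\sum_{j\le k}1/\omega(s_j)\le2/\omega(s_k)$. Therefore some $j$ with $1\le j\le k$ satisfies
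\begin{equation}\label{eq:local}
\omega(s_j)h_j\ge\tfrac12\,\omega(s_k)H(s_k).
\end{equation}

Suppose first that $h_j\le12$. Taking $\omega=ab$ gives $\varphi_n(s_k)\lesssim GD/\sqrt n$. Taking $\omega=b$ gives $b(s_k)H(s_k)/n\lesssim GD/n$. In either case the required bound at scale $s_k$ follows from \eqref{eq:linear}.

Suppose now that $h_j>12$. Translate the maximizing center $\bu$ to $0$, and put $s=s_j$. Divide $[0,4s^2]$ into $400$ intervals of length $s^2/100$. One of them contains the squared norms of
\[
m\ge e^{h_j}/400\ge e^{h_j/2}
\]
of the separated points. These points satisfy \eqref{eq:shell}, so Lemma \ref{lem:one} applies. We have $a(s_j)\ge a(s_k)$ and $b(s_j)\ge b(s_k)$. Using \eqref{eq:local} with $\omega=ab$, we get $\mcal_n\gtrsim\varphi_n(s_k)$. Using it with $\omega=b$, we get $\rcal_n(A)\gtrsim b(s_k)\min\{1,H(s_k)/n\}$ for every ERM rule $A$.

Taking suprema over $k$, and using \eqref{eq:linear} and $\rcal_n(A)\ge\mcal_n$, proves both statements.
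\end{proof}

\section{Proofs for the Applications}\label{app:appl}

We use two volume bounds for a $d$-dimensional ball of radius $R$. Every $s$-separated subset has at most $(1+2R/s)^d$ points. Every maximal $(R/2)$-separated subset has at least $2^d$ points.

\subsection{Balls and Ellipsoids}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Write $a=a(R)$ and $b=b(R)$. The volume bounds give $H(s_k)\le2dk$ and $H(s_2)\ge d\log2$. By \eqref{eq:double},
\[
a(s_k)\le2^{2-k}a,\qquad b(s_k)\le2^{2-k}b,\qquad a(s_2)\ge a/4,\qquad b(s_2)\ge b/4.
\]
So $\sum_k\varphi_n(s_k)$ and $\varphi_n(s_2)$ both have order $\min\{a,\sqrt{abd/n}\}$. Theorem \ref{thm:main} gives the rate of $\mcal_n$.

The lower bound for ERM is Theorem \ref{thm:erm} at $k=2$. For the upper bound, apply \eqref{eq:oracle} with $T=\wcal$. If $d\ge n$, the choice $K=0$ gives $GR/\sqrt n+b$. If $d<n$, letting $K\to\infty$ gives
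\[
GR/\sqrt n+\sqrt{abd/n}+bd/n.
\]
Whenever $\sqrt{abd/n}$ exceeds $a$, it is at most $bd/n$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ell}]
Here $D=2$ and $a(s)\asymp s^2$ for $s\le2$. For each $j\le d$, the set $\wcal_p$ contains a $j$-dimensional ball of radius $j^{-1/p}$. Hence
\begin{equation}\label{eq:ellipse}
H(s_k)\ge j\log2\quad\text{for the scale }s_k\in\big(j^{-1/p}/4,\ j^{-1/p}/2\big].
\end{equation}

(a) We have $b(s)=s$, so $\varphi_n(s)\lesssim\min\{s^2,\sqrt{s^{3-p}/n}\}$. For $p<3$ the dyadic sum is $O(n^{-1/2})$, which matches \eqref{eq:linear}. For $p>3$ the terms decay geometrically on both sides of $s=n^{-1/(p+1)}$, and their sum is $O(n^{-2/(p+1)})$. Taking $j=\lceil n^{p/(p+1)}\rceil$ in \eqref{eq:ellipse} gives a term of this order.

(b) We have $b(s)\asymp s^2$, so $\varphi_n(s)\lesssim\min\{s^2,\sqrt{s^{4-p}/n}\}$. The same argument applies, with the crossing at $s=n^{-1/p}$ and with $j=n$.

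(c) Theorem \ref{thm:erm} and \eqref{eq:ellipse} with $j=n$ give the lower bound. For the upper bound put $q=\max\{p,2\}$, so that $H(s)\lesssim s^{-q}$. Apply \eqref{eq:oracle} with $T=\wcal$ and $s_K\asymp n^{-1/q}$. Then $\tau\lesssim n^{-1/q}$, and the squared sum in $\Lambda_K$ is $O(s_K^{1-q}/n)=O(n^{-1/q})$. The other sum is at most a constant times
\[
\sqrt{s_K^{2-q}/n}\ \sum_{k\ge1}\sqrt{s_k}\lesssim n^{-1/q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:growth}}

We take $c_1\le1/4$. Then $\mu\le\rho$, $\mu R\le G/4$ and $d\le n$.

\smallskip
\noindent\emph{Upper bound.} By \eqref{eq:qg}, the set $\Omega_\epsilon$ lies in a ball of diameter $\delta=2\sqrt{\epsilon/\mu}$. Apply Lemma \ref{lem:chain} with $T=\wcal$ and $h_k=2dk$, and let $K\to\infty$. This gives
\begin{equation}\label{eq:zqg}
\|Z(\epsilon)\|_{L^8}\lesssim\frac{G\delta}{\sqrt n}+\sqrt{\frac{G\delta(a(\delta)+\epsilon)d}{n}}+\frac{G\delta d}{n}.
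\end{equation}

First take $\epsilon_0=G^2/(\mu n)+\rho^2G^2d^2/(\mu^3n^2)$. The first and last terms of \eqref{eq:zqg} are $O(\sqrt{\epsilon\epsilon_0})$. Since $a(\delta)+\epsilon\le2\rho\delta^2$, the middle term is $O(\epsilon^{3/4}\epsilon_0^{1/4})$.

Next take $\epsilon_0=G^2d/(\mu n)$, so that $G\delta\sqrt{d/n}=2\sqrt{\epsilon\epsilon_0}$. Using $a(\delta)\le G\delta$ and $d\le n$, we find that \eqref{eq:zqg} is again $O(\sqrt{\epsilon\epsilon_0}+\epsilon^{3/4}\epsilon_0^{1/4})$.

By Lemma \ref{lem:peel}, the expected excess risk of any ERM rule is at most a constant times the smaller of these two values of $\epsilon_0$.

\smallskip
\noindent\emph{Lower bound, first term.} Let $f(\bw;z)=\mu\|\bw\|^2-\frac G2zw_1$ on $\wcal$, with the quadratic continued linearly in $\|\bw\|$ outside $\wcal$. This loss is convex and $G$-Lipschitz. Under $P_\pm$ the minimizer is
\[
\bw^*=\pm\frac{G}{8\mu\sqrt n}\,\mathbf e_1\in\wcal,
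\]
and \eqref{eq:qg} holds with equality. The two sets $\{\Delta<\mu\|\bw^*\|^2\}$ are disjoint. Lemma \ref{lem:test} gives $\mcal_n^\mu\gtrsim G^2/(\mu n)$.

\smallskip
\noindent\emph{Lower bound, second term.} For a universal $c_2\in(0,1]$, to be chosen, put
\[
r=c_2\min\Big\{\frac G\mu\sqrt{\frac dn},\ \frac{\rho Gd}{\mu^2n}\Big\}\le R .
\]
Let $\bv_1,\ldots,\bv_m$ be a maximal $r$-separated subset of the sphere of radius $r$. A spherical cap of angular radius $\pi/3$ has normalized measure at most $e^{-d/8}$ \cite[Lemma 2.2]{ball}. Hence $m\ge e^{d/8}$, and in particular $m\ge2$. Condition \eqref{eq:shell} holds with $s=r$.

Take the loss $f$ and the laws $P_j$ from the first part of the proof of Lemma \ref{lem:one}. Replace $f$ by the admissible loss
\[
\tfrac12f(\bw;z)+\tfrac G2(\|\bw\|-r)_+,
\]
and put $\eta=\beta\gamma\theta/2$. Then $\eta\le Gr/4000$. By the assumption on $\mu$ and the choice of $r$,
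\[
a(r)\ge\mu r^2/c_1,\qquad\sqrt{a(r)Grd/n}\ge\mu r^2/\sqrt{c_2}.
\]
By \eqref{eq:gap} we can therefore fix $c_1$ and $c_2$ so small that $\eta\ge8\mu r^2$.

We now verify \eqref{eq:qg} under $P_j$, with $\bw^*=\bv_j$. For $\bw\in\wcal$ put $x=\|\bw-\bv_j\|$ and $t=(\|\bw\|-r)_+$. Then
\begin{equation}\label{eq:grow}
F(\bw)-F(\bv_j)\ge\eta\big(1-\psi_j(\bw)\big)+Gt/2 .
\end{equation}

Suppose that $\psi_j(\bw)=0$. Since $x\le2r+t$ and $t\le R$,
\[
\mu x^2\le8\mu r^2+2\mu Rt\le\eta+Gt/2,
\]
as required.

Suppose that $\psi_j(\bw)>0$. Then $0<u_j(\bw)<5$ and $\|\bw\|\le5r/4$, so $\Psi(\bw)\le225t/r$. By \eqref{eq:uj} we have $1-u_j\ge100x^2/r^2-225t/r$. Since $1<1+u_j<6$,
\[
1-\psi_j=(1-u_j)(1+u_j)\ge100x^2/r^2-1350t/r .
\]
The right side of \eqref{eq:grow} is thus at least
\[
100\eta x^2/r^2+(G/2-1350\eta/r)t\ge\mu x^2 .
\]

So every $P_j$ satisfies \eqref{eq:qg}. Outside $B(\bv_j,r/4)$ the excess risk is at least $\eta$, and Lemma \ref{lem:test} gives
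\[
\mcal_n^\mu\gtrsim\mu r^2\asymp\frac{G^2}{\mu n}\min\Big\{d,\frac{\rho^2d^2}{\mu^2n}\Big\}.
\]
Combining the two lower bounds proves the theorem.\qed

\subsection{Proof of Proposition \ref{prop:moreau}}

(a) We use the following bound of Davis and Drusvyatskiy \cite[Theorem 3.1]{dd19}. Run $n$ projected stochastic subgradient steps of size $\eta$ from $\bw_0\in\wcal$, each on a fresh example. A uniformly chosen iterate $\bw$ satisfies
\[
\ebb\|\nabla F_{1/(2\rho)}(\bw)\|^2\le\frac{2\big(\Delta(\bw_0)+\rho G^2n\eta^2\big)}{n\eta}.
\]
Let $\bw_0$ be the output of proximal selection on the other $n$ examples, and take $\eta=\sqrt{\ecal_n/(\rho G^2n)}$. Theorem \ref{thm:main} and Jensen's inequality give the claim.

\smallskip
(b) We use a form of recursive regularization, a method developed for convex problems in \cite{az,fsssw}. Put
\[
\Upsilon_n=G/\sqrt n+\sup_{0<s\le D}\varphi_n(s)/s.
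\]
The envelope gradient has norm at most $2G$ on $\wcal$, so the claim is trivial if $n<J$. Otherwise take $J$ disjoint blocks of $m=\lfloor n/J\rfloor$ examples, and note that $\Upsilon_m\le\sqrt{2J}\,\Upsilon_n$.

Consider a $2G$-Lipschitz, $\rho$-weakly convex loss on a compact convex subset of $\wcal$ with diameter at most $2r$. By Theorem \ref{thm:main}, proximal selection with $m$ examples has expected excess risk at most $Cr\Upsilon_m$ there, where $C$ is universal. Put $\lambda=20CJ\Upsilon_m$. If $J\lambda>G$ the claim is again trivial, so assume $J\lambda\le G$.

For $t=0,\ldots,J-1$, let $\bw_t$ be the output of proximal selection on the next block, for the risk and the domain
\[
F^{(t)}(\bw)=F(\bw)+\lambda\sum_{i<t}\|\bw-\bw_i\|,\qquad
\wcal^{(0)}=\wcal,\quad \wcal^{(t)}=\wcal\cap B(\bw_{t-1},s_t).
\]
By Markov's inequality and a union bound, the following holds with probability at least $0.9$: every $\bw_t$ minimizes $F^{(t)}$ over $\wcal^{(t)}$ to within $\lambda s_{t+1}$. We work on this event.

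We claim that the minimizers of $F^{(t)}$ over $\wcal$ lie in $\wcal^{(t)}$ for every $t\le J$. This is clear for $t=0$. Suppose it holds for $t$, and let $\by$ minimize $F^{(t+1)}$ over $\wcal$. Comparing $\by$ with $\bw_t$ gives
\[
\lambda\|\by-\bw_t\|\le F^{(t)}(\bw_t)-F^{(t)}(\by)\le\lambda s_{t+1},
\]
which proves the claim for $t+1$.

Return $\bw=\bw_{J-1}$. Let $\by$ minimize $F^{(J)}$ over $\wcal$. Then $\|\by-\bw\|\le s_J$, and $F(\bv)\ge F(\by)-J\lambda\|\bv-\by\|$ for all $\bv\in\wcal$. Put $x=\|\bw-\bar\bw\|$. Comparing $\bar\bw$ with $\by$ in the definition of the envelope gives
\[
\rho x^2\le\rho s_J^2+J\lambda(x+s_J).
\]
Hence $x\le s_J+J\lambda/\rho$. Since $\rho s_J\le G/\sqrt n$, the gradient norm $2\rho x$ is $O(J^{5/2}\Upsilon_n)$.

\smallskip
(c) For $p\le1$ we have $\varphi_n(s)/s\le\sqrt{sH(s)/n}=O_p(n^{-1/2})$. This gives the upper bound.

For the lower bound take $f(\bw;z)=zw_1$ and the laws $P_\pm$. Under $P_+$, suppose that $w_1\ge0$, and let
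\[
\bv=\bw+\tfrac{\gamma_0}{8}(-\mathbf e_1-\bw)\in\wcal_p.
\]
Then $F(\bv)+\|\bv-\bw\|^2\le F(\bw)-\gamma_0^2/16$, and hence $F(\bar\bw)\le F(\bw)-\gamma_0^2/16$. Since $F$ is $\gamma_0$-Lipschitz, $\|\bw-\bar\bw\|\ge\gamma_0/16$. The envelope gradient therefore has norm at least $\gamma_0/8=n^{-1/2}/16$.

So a successful output needs $w_1<0$ under $P_+$. By symmetry it needs $w_1>0$ under $P_-$. By Lemma \ref{lem:test}, every learner fails under one of these laws with probability at least $1/7>0.1$.\qed

\end{document}
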